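# A Narrow Communication Layer Makes Decoding Cheap: Tight Local Complexity of Two-Layer Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the FedSep framework of Li and Huang, clients exchange a parameter of dimension $p$ and decode it into private models by solving strongly convex problems with condition number $\kappa$. To reach $\|\nabla h\|^2\le\epsilon$, their analysis prescribes $O(\kappa^5\epsilon^{-2})$ rounds of $\tilde O(\kappa)$ local steps each. The best bound known for any bilevel method, even with exact derivatives, is $\tilde O(\kappa^{7/2}\epsilon^{-1})$ steps. We show that the optimal number of steps depends on the width of the communication layer. Once $p$ exceeds a polylogarithmic threshold, it is

$$\tilde\Theta\Big(\frac{\kappa^3}{\epsilon}\,\min\big\{1+p^{1/2}\epsilon^{1/4},\ \kappa^{1/2}\big\}\Big).$$

The upper bound holds under the assumptions of FedSep, uses $O(\kappa^3\epsilon^{-1})$ rounds, and does not depend on the sizes of the private models. The lower bound holds for all deterministic algorithms and all randomized linear-span algorithms, even with exact oracles and unlimited communication.

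## 1 Introduction

Federated learning (FL) [2] trains models on data held by many clients. Small parameters are cheap to transmit, while large ones are better for learning. Li and Huang [1] reconcile these demands by giving each client two parameters. A shared vector $x$ is communicated, and a private vector $y$ is decoded from it. This leads to the bilevel problem

$$\min_{x\in\mathbb R^p}h(x)=\frac1M\sum_{m=1}^Mf^{(m)}(y^{(m)}_x),\qquad y^{(m)}_x=\arg\min_{y\in\mathbb R^{d^{(m)}}}g^{(m)}(x,y).\tag{1}$$

The separation has a computational price. In every round of their algorithm, FedSep, each client solves one minimization problem to decode and one linear system to encode. We measure this price in *local steps*, where a step is one oracle call on one minibatch. FedSep takes $I_{dec}+I+Q$ steps per round, and $I_{dec}$ and $Q$ are both $\tilde O(\kappa)$. Acceleration lowers them to $\tilde O(\sqrt\kappa)$, which gives the best known total of $\tilde O(\kappa^{7/2}/\epsilon)$ steps [7].

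These analyses make no use of the fact that $p$ is small by design. We show that a small $p$ allows the inner solves to be skipped in almost every round, and we determine how many can be skipped. Write

$$\bar p=\min\{p,\ \kappa/\sqrt\epsilon\},\qquad \mathcal N=\kappa^3\epsilon^{-1}+\bar p^{1/2}\kappa^3\epsilon^{-3/4}.\tag{2}$$

**Table 1.** Cost of reaching $\|\nabla h\|^2\le\epsilon$, up to logarithms. The last column is for noise of constant size.

| Result | Rounds | Steps per client | Samples per client |
|---|---|---|---|
| FedSep as stated [1, Cor. 3.8] | $\kappa^5\epsilon^{-2}$ | $\kappa^6\epsilon^{-2}$ | see Remark 2 |
| [1, Thm. 3.7] with large batches | $\kappa^3\epsilon^{-1}$ | $\kappa^4\epsilon^{-1}$ | $\kappa^9\epsilon^{-2}$ |
| Upper bound, $M=1$, exact oracle [7] | | $\kappa^{7/2}\epsilon^{-1}$ | |
| Lower bound, $M=1$, large $p$ [7] | | $\kappa^{5/2}\epsilon^{-1}$ | |
| **Upper bound (Theorem 3.7)** | $\kappa^3\epsilon^{-1}$ | $\mathcal N$ | $\frac{\kappa^7}{M\epsilon^2}+\frac{\bar p^{1/2}\kappa^{17/2}}{\epsilon^{7/4}}$ |
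| **Lower bound (Theorem 3.9)** | | $\mathcal N$ | |

Our **contributions** are the following.

1. We give an algorithm, LazySep, that takes $\tilde O(\mathcal N)$ steps per client. This improves on $\kappa^{7/2}/\epsilon$ whenever $p\ll\kappa/\sqrt\epsilon$. For $p\le\epsilon^{-1/2}$, the factor $\sqrt\kappa$ due to the inner solves disappears entirely.
2. We prove a matching lower bound for all $p$ above a polylogarithmic threshold. At the endpoint $p\ge\kappa/\sqrt\epsilon$, it also closes the gap between the exponents $5/2$ and $7/2$ left open in [7].
3. With noisy oracles, the $\epsilon^{-2}$ term of LazySep's sample complexity has linear speedup in $M$, although the lower problems are private.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\kappa=L/\mu$. We take $\epsilon\in(0,1]$. The quantities $L,C_f,\rho,\Delta$ of Section 3.1 are treated as positive constants. The notation $\tilde O$ hides powers of logarithms of $\kappa$, $1/\epsilon$, $M$, the inverse failure probability, and the initial decoding error. We drop the client index when considering one client.

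## 2 Related Works

**Federated Learning.** Problem (1) is due to [1]. Problems with one lower level per client or block are also treated in [3, 4]. Those methods reduce variance by assuming that individual samples are smooth. We assume only bounded variance, and our main concern is the number of steps.

**Bilevel Optimization.** Ghadimi and Wang [5] showed that $h$ is $O(\kappa^3)$-smooth. Implicit differentiation takes $O(\kappa^4/\epsilon)$ exact oracle calls [6], a rate also reached by single-loop methods [8]. The closest work is that of Chen, Ji and Zhang [7]. They record the upper bound $\tilde O(\kappa^{7/2}/\epsilon)$ and prove the lower bound $\Omega(\kappa^{5/2}/\epsilon)$, which is tight for quadratic lower levels. The sample complexity of purely first-order stochastic oracles is a different question; see [9].

**Origins of the Techniques.** Forward computation of the decoder's Jacobian appears in [10], and linear prediction of the lower solution appears in [11]. Estimators whose error is a product of two errors are known as adjoint corrections [12] or orthogonal scores [13]; see also [14] in a statistical bilevel setting. Reusing an expensive matrix to gain a square root of the dimension is the idea behind lazy Hessians [15].

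Our lower bound takes hidden directions and resisting rotations from [16, 17], and it uses the lower level as an amplifier, as in [7]. Earlier low-dimensional lower bounds include [18, 19]. We reuse coordinates by the classical pebbling of a binary tree [20]. Lemma B.1 adapts a determinant and subharmonicity argument from control theory [21]. A different approach to matrix-vector lower bounds is given in [22].

## 3 Amortizing Decoding and Encoding in Federated Learning

For $z=(x,y)$, let $H(z)=\nabla_{yy}g(z)$ and $K(z)=\nabla_{yx}g(z)\in\mathbb R^{d\times p}$. Define

$$J(z)=-H(z)^{-1}K(z),\qquad v(z)=H(z)^{-1}\nabla f(y),\qquad \Phi(z)=J(z)^\top\nabla f(y).$$

At $z_x=(x,y_x)$, the matrix $J(z_x)$ is the Jacobian of $x\mapsto y_x$, and $\Phi(z_x)$ is the client's hyper-gradient.

In LazySep, each client stores an anchor $(\bar x,\bar y)$, a vector $\hat v$, and a matrix $\hat J$. The anchor and $\hat v$ cost two inner solves and are renewed every $k$ rounds. The matrix costs $p$ solves and is renewed every $pk$ rounds.

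**Decode Stage.** The client sets $\hat y=\bar y+\hat J(x-\bar x)$. This needs no oracle call.

**Learning Stage.** The client samples $\nabla f(\hat y)$. The same call supplies the products $H\hat v$ and $K^\top\hat v$ at $\hat z=(x,\hat y)$.

**Encode Stage.** The client uploads the resulting unbiased estimate of

$$\mathrm{Enc}(\hat z)=\hat J^\top\big(\nabla f(\hat y)-H(\hat z)\hat v\big)-K(\hat z)^\top\hat v\ \in\mathbb R^p.\tag{3}$$

**Server Aggregation.** The server averages the uploads and takes a normalized step. To obtain a high-probability guarantee, it combines $R$ independent averages by the median rule $\mathrm{Med}$ of Lemma A.1.

> **Algorithm 1 (LazySep).** The parameters are given in (4), (5) and Appendix A.3.
>
> 1. Each client sets $\hat J=0$.
> 2. For $t=0,\dots,T-1$:
>    - The server broadcasts $x_t$.
>    - If $k\mid t$, each client sets $\bar x=x_t$ and computes $\bar y\approx y_{\bar x}$ and $\hat v\approx v(\bar x,\bar y)$.
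>    - If $k_0\ge1$ and $pk\mid t$, each client computes $\hat J\approx J(\bar x,\bar y)$, column by column.
>    - Each client decodes $x_t$ and uploads $R$ independent estimates $d_1^{(m)},\dots,d_R^{(m)}$ of (3), each with batch size $B$.
>    - The server sets $d_t=\mathrm{Med}_{i\le R}\big(\frac1M\sum_md_i^{(m)}\big)$.
>    - If $\|d_t\|\le3\alpha$, it returns $x_t$. Otherwise it sets $x_{t+1}=x_t-\gamma d_t/\|d_t\|$.
> 3. If no point has been returned, return $x_T$.

**Remark 1.** All clients take part in every round, as in the proof of [1, Theorem 3.7]. Unlike in FedSep, they keep state between rounds. Using $\hat J$ takes $O(dp)$ memory and $\tilde O(dp)$ arithmetic per round. Only vectors in $\mathbb R^p$ are transmitted.

### 3.1 Convergence Analysis

We use the four assumptions of [1], for every client.

**Assumption 3.1.** $g(x,\cdot)$ is $\mu$-strongly convex for each $x$.

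**Assumption 3.2.** $f$ is $L$-smooth and $\|\nabla f\|\le C_f$.

**Assumption 3.3.** $g$ is $L$-smooth, and $H$ and $K$ are $\rho$-Lipschitz.

**Assumption 3.4.** Each fresh sample gives unbiased estimates of $\nabla f$, $\nabla_yg$, $H$ and $K$, each with mean squared error at most $\sigma^2$.

One *step* specifies a point $(x,y)$, a direction $(x',y')$ and a batch size. It returns minibatch estimates of $\nabla f$, $\nabla_yg$, $Kx'+Hy'$ and $K^\top y'$. We are given bounds $h(x_0)-\inf h\le\Delta$ and $\|y_0-y_{x_0}\|^2\le C_0$, where $y_0$ is the client's starting point. Put

$$V=\frac{C_f}\mu,\qquad L_J=\frac{2\rho\kappa}\mu,\qquad L_r=L+2\rho V,\qquad \hat L=\kappa L_r,\qquad \bar L=2\kappa\hat L=O(\kappa^3).$$

The first proposition shows that the encoding error is a product of two errors.

**Proposition 3.5.** *Under Assumptions 3.1–3.3:*

*a) $\|J\|\le\kappa$ and $\|v\|\le V$. The maps $J$, $\Phi$, $x\mapsto z_x$ and $\nabla h$ are Lipschitz with constants $L_J$, $\hat L$, $2\kappa$ and $\bar L$.*

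*b) For all $z$, $\hat J$ and $\hat v$,*
$$\mathrm{Enc}(z)-\Phi(z)=\big(\hat J-J(z)\big)^\top\big(\nabla f(y)-H(z)\hat v\big).$$

The first factor in b) grows with the age of $\hat J$, which is at most $pk$. The second grows with the age of $\hat v$, which is at most $k$. So we only need to limit $pk^2$. We choose

$$\alpha=\frac{\sqrt\epsilon}4,\quad \gamma=\frac\alpha{\bar L},\quad s=2\kappa\gamma=\frac{\alpha}{\hat L},\quad T=\Big\lfloor\frac{\Delta\bar L}{\alpha^2}\Big\rfloor+1,\quad k_0=\sqrt{\frac{\kappa}{128L_Jps}},\quad k=\max\{1,\lfloor k_0\rfloor\}.\tag{4}$$

With $\bar z=(\bar x,\bar y)$ the current anchor, the inner solves aim for the tolerances

$$\|\bar y-y_{\bar x}\|\le\frac s{16},\qquad \|\hat v-v(\bar z)\|\le\frac{L_rs}{16L},\qquad \|(\hat J-J(\bar z))e_i\|\le\frac{\kappa}{64k\sqrt p}\quad(i\le p).\tag{5}$$

They always return $\|\hat v\|\le V$.

**Proposition 3.6.** *If every solve up to round $t$ met (5), then $\|\mathrm{Enc}(\hat z_t)-\Phi(z_{x_t})\|\le\alpha/4$.*

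**Theorem 3.7.** *Let Assumptions 3.1–3.4 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns $\hat x$ with $\|\nabla h(\hat x)\|^2\le\epsilon$. It uses $O(\kappa^3/\epsilon)$ rounds. Each client takes*

$$\tilde O(\mathcal N)=\tilde O\big(\kappa^3\epsilon^{-1}+\bar p^{1/2}\kappa^3\epsilon^{-3/4}\big)$$

*steps, and the number of samples it draws is*

$$\tilde O\Big(\mathcal N+\frac{\sigma^2\kappa^7}{M\epsilon^2}+\frac{\sigma^2\bar p^{1/2}\kappa^{17/2}}{\epsilon^{7/4}}\Big).$$

Since $\|\nabla h\|\le\kappa C_f$, any $\delta\le\epsilon/(\kappa C_f)^2$ gives $\mathbb E\|\nabla h(\hat x)\|^2\le2\epsilon$.

**Corollary 3.8.** *If $p\le\epsilon^{-1/2}$, each client takes $\tilde O(\kappa^3/\epsilon)$ steps. If $\sigma=0$, then for every $p$ each client makes one oracle call per round, plus $\tilde O(\bar p^{1/2}\kappa^3\epsilon^{-3/4})$ further calls over the whole run.*

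**Remark 2.** In the notation of [1], their Theorem 3.7 contains terms of order $\kappa^5\gamma\sigma^2/b_y$ and $\kappa^4(1-\mu\gamma)^{I_{dec}}$. Making both at most $\epsilon$ requires $b_yI_{dec}\gtrsim\sigma^2\kappa^6/\epsilon$. The choice $I_{dec}=\tilde O(\kappa)$ therefore already needs large batches, and that theorem certifies at best $\sigma^2\kappa^9\epsilon^{-2}$ samples per client. Up to logarithms, our noise terms never exceed this.

### 3.2 A Matching Lower Bound

For the lower bound we strengthen the oracle. In each step, every client obtains the exact values of $f$, $g$, $\nabla f$, $\nabla g$ and $\nabla^2g\cdot(x',y')$ at its own query. Queries may depend on all earlier replies of all clients.

A *span algorithm* may be randomized and may choose $x$, $x'$ and its output freely. Its vectors $y$ and $y'$ must lie in the span of the $y$-components of the same client's earlier replies. FedSep and LazySep, started from $y_0=0$, are span algorithms.

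**Theorem 3.9.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $\epsilon\in(0,1]$ and $\bar p\ge C\log^2(M\kappa/\epsilon)$. Consider any span algorithm, or any deterministic algorithm, that takes at most*

$$c\,\mathcal N/\log^8(\kappa/\epsilon)$$

*steps. Then there is an instance of (1), with $M$ clients and communication dimension $p$, on which*

$$\Pr\big[\|\nabla h(\hat x)\|\ge\tfrac43\sqrt\epsilon\,\big]\ge\tfrac34 .$$

*The instance satisfies Assumptions 3.1–3.4 with $L=6$, $\mu=1/(2\kappa)$, $C_f=\rho=\Delta=1$ and $\sigma=0$. Its constant $C_0$ is polynomial in $\kappa/\epsilon$.*

This instance has condition number $12\kappa$, and on it $\mathbb E\|\nabla h(\hat x)\|^2>\epsilon$. The two theorems therefore match, and they give three regimes.

| Width of the communication layer | Optimal steps, up to logarithms |
|---|---|
| $\mathrm{polylog}\le p\le\epsilon^{-1/2}$ | $\kappa^3\epsilon^{-1}$ |
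| $\epsilon^{-1/2}\le p\le\kappa\epsilon^{-1/2}$ | $p^{1/2}\kappa^3\epsilon^{-3/4}$ |
| $p\ge\kappa\epsilon^{-1/2}$ | $\kappa^{7/2}\epsilon^{-1}$ |

## 4 Application to Communication-Efficient Federated Learning

The first application in [1] decodes a sketch by LASSO. That decoder is neither smooth nor strongly convex, so neither their theorem nor ours covers it. Both cover the regularized form

$$g(x,y)=\tfrac12\|Sy-x\|^2+\tfrac\mu2\|y\|^2+\beta\sum_i\sqrt{y_i^2+\tau^2},\qquad S\in\mathbb R^{p\times d},$$

with $\|S\|$, $\beta$ and $\tau>0$ fixed. For a dense sketch, the client already stores a matrix of the size of $\hat J$, and each evaluation of $\nabla_yg$ costs order $dp$ operations. The overhead in Remark 1 is then of the same order as the existing cost, up to logarithms.

## 5 Conclusion

The width of the communication layer determines how often a client must solve its inner problems. We identified the resulting number of local steps up to logarithmic factors. Our results are theoretical and leave three questions open. We do not claim that the sample bound in Theorem 3.7 is optimal. The lower bound does not cover randomized algorithms outside the span model. We also do not know whether the gain is possible with $o(dp)$ memory.

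## A Proof for the Convergence of Algorithm 1

**Proof of Proposition 3.5.** The norm bounds follow from $H\succeq\mu I$ and $\|K\|\le L$. The identity

$$H(z)\big(J(z)-J(z')\big)=K(z')-K(z)-\big(H(z)-H(z')\big)J(z')$$

shows that $J$ is Lipschitz with constant $\rho(1+\kappa)/\mu\le L_J$. Hence $\Phi=J^\top\nabla f$ is Lipschitz with constant $C_fL_J+\kappa L=\hat L$. By implicit differentiation, $y_x$ has Jacobian $J(z_x)$. So $z_x$ is $2\kappa$-Lipschitz and $\nabla h$ is $\bar L$-Lipschitz. For b), substitute $-K^\top=J^\top H$ into (3) and subtract $J^\top\nabla f$. ∎

### A.1 Lower Problem Solution Error

Let $\mathrm{Med}(X_1,\dots,X_R)$ be an $X_i$ that minimizes the radius of a ball around it containing more than half of the points. The following confidence boost is standard [16].

**Lemma A.1.** *If the $X_i$ are independent and $\mathbb E\|X_i-X^*\|^2\le r^2/72$, then $\|\mathrm{Med}-X^*\|\le r$ with probability at least $1-e^{-R/4}$.*

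*Proof.* Each point is within $r/3$ of $X^*$ with probability at least $7/8$. By Hoeffding's inequality, a strict majority are, except with probability $e^{-R/4}$. The minimal radius is then at most $2r/3$, and the chosen ball contains a point of this majority. ∎

**Lemma A.2.** *Let $\varphi$ be $L$-smooth and $\mu$-strongly convex on a Euclidean space or a ball, with a known bound $V_0$ on its initial gap. Suppose its stochastic gradients are unbiased with variance at most $\varsigma^2$ on that domain. Then its minimizer can be found to distance $r$, with probability at least $1-e^{-R/4}$, in $O\big(R\sqrt\kappa\log(2+V_0/(\mu r^2))\big)$ steps with batch size $O\big(1+\varsigma^2/(\sqrt\kappa\,\mu^2r^2)\big)$.*

*Proof.* Under these hypotheses, the multistage method of Ghadimi and Lan [23] reaches expected gap $\varepsilon'$ in

$$O\big(\sqrt\kappa\log(2+V_0/\varepsilon')+\varsigma^2/(\mu\varepsilon')\big)$$

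iterations. Take $\varepsilon'=\mu r^2/144$, so that the expected squared distance is at most $r^2/72$. The stated batch size reduces the second term to $O(\sqrt\kappa)$. Run $R$ copies and apply Lemma A.1. ∎

We apply this solver to three problems:

- $g(\bar x,\cdot)$, with $\varsigma=\sigma$;
- $\frac12u^\top H(\bar z)u-\langle\nabla f(\bar y),u\rangle$ on $\|u\|\le V$, with $\varsigma=\sigma(1+V)$;
- $\frac12u^\top H(\bar z)u+\langle K(\bar z)e_i,u\rangle$ on $\|u\|\le\kappa$, with $\varsigma=\sigma(1+\kappa)$.

The initial distances to the minimizers are at most $\sqrt{C_0}+\kappa T\gamma$, $V$ and $\kappa$. They enter only through logarithms.

By (4), $s=\Theta(\sqrt\epsilon/\kappa^2)$. When $k_0\ge1$, we also have $pk^2=O(\kappa/\sqrt\epsilon)$. With the tolerances (5), it follows that $\varsigma^2/(\mu r)^2=O(\sigma^2\kappa^6/\epsilon)$ in all three cases. So each solve takes

$$\tilde O(R\sqrt\kappa)\ \text{steps}\qquad\text{and}\qquad\tilde O\big(R\sqrt\kappa+R\sigma^2\kappa^6/\epsilon\big)\ \text{samples}.\tag{6}$$

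**Proof of Proposition 3.6.** Suppose first that $k_0<1$. Then $\hat J=0$ and $\hat z_t$ is a fresh anchor. By Proposition 3.5 and (5), the error is at most $\kappa L_rs/16+\hat Ls/16=\alpha/8$.

Now let $k_0\ge1$. Let $z^\circ$ be the anchor at which $\hat J$ was computed. Bounding the operator norm by the Frobenius norm gives $\|\hat J-J(z^\circ)\|\le\kappa/(64k)$. Since $k\le k_0$,

$$\|\hat J-J(z)\|\le\frac\kappa{64k}+2L_Jpks\le\frac\kappa{32k}\qquad\text{whenever }\|z-z^\circ\|\le2pks.\tag{7}$$

Each round moves $x$ by $\gamma$. So for every $x$ on the segment from $\bar x$ to $x_t$, we have $\|z_x-z^\circ\|\le pks+s/16$. Integrating (7) along that segment gives

$$\|\hat y_t-y_{x_t}\|\le\frac s{16}+\frac\kappa{32k}\,k\gamma\le\frac s8 .$$

Consequently (7) applies at $\hat z_t$, and $\|\hat z_t-\bar z\|\le(k+\frac14)s$.

The map $z\mapsto\nabla f(y)-H(z)\hat v$ is $L_r$-Lipschitz and has norm at most $L_rs/16$ at $\bar z$. Its norm at $\hat z_t$ is therefore at most $2kL_rs$. Proposition 3.5 now yields

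$$\|\mathrm{Enc}(\hat z_t)-\Phi(z_{x_t})\|\le\frac\kappa{32k}\cdot2kL_rs+\frac{\hat Ls}8=\frac{3\alpha}{16}.\qquad∎$$

### A.2 Descent Lemma

**Lemma A.3.** *If $\|d_t-\nabla h(x_t)\|\le\alpha$ in every executed round, then Algorithm 1 stops within $T$ rounds at a point with $\|\nabla h\|\le\sqrt\epsilon$.*

*Proof.* At a stop, $\|\nabla h(x_t)\|\le4\alpha$. In any other round, $\langle\nabla h(x_t),d_t\rangle/\|d_t\|\ge2\alpha$, so

$$h(x_{t+1})\le h(x_t)-2\alpha\gamma+\bar L\gamma^2/2\le h(x_t)-\alpha^2/\bar L .$$

This can happen at most $\Delta\bar L/\alpha^2<T$ times. ∎

### A.3 Proof of the Convergence Theorem

Suppose that all solves so far met (5). Then $\|\hat J\|\le2\kappa$, and one sample of (3) has root mean squared error at most $\Sigma=\sigma(2\kappa(1+V)+V)=O(\sigma\kappa^2)$. Set

$$B=\max\big\{1,\lceil288\Sigma^2/(M\alpha^2)\rceil\big\}.$$

Conditionally on the past and on this round's solves, the server's $R$ averages are independent, with variance at most $\alpha^2/288$. By Proposition 3.6, their common mean is within $\alpha/4$ of $\nabla h(x_t)$. Lemma A.1 with $r=\alpha/2$ gives $\|d_t-\nabla h(x_t)\|\le\alpha$, except with probability $e^{-R/4}$.

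Each client performs $2\lceil T/k\rceil$ solves, and $p\lceil T/(pk)\rceil$ more if $k_0\ge1$. In that case $pk=O(\kappa/\sqrt\epsilon)=O(T)$. So each client performs $O(T/k)$ solves, and the whole run takes $O(MT)$ medians. With $R=\Theta(\log(2MT/\delta))$, a union bound over the first failure and Lemma A.3 give the accuracy claim.

Finally, $k_0=\Theta\big((\kappa/(p\sqrt\epsilon))^{1/2}\big)$, so $1/k=O\big((\bar p\sqrt\epsilon/\kappa)^{1/2}\big)$. By (6), each client takes $\tilde O(T+T\sqrt\kappa/k)=\tilde O(\mathcal N)$ steps. The number of samples it draws is

$$\tilde O\Big(\mathcal N+\frac{T\sigma^2\kappa^4}{M\epsilon}+\frac Tk\cdot\frac{\sigma^2\kappa^6}\epsilon\Big),$$

which is the stated bound. If $\sigma=0$, nothing is random and we may take $R=B=1$. This proves Theorem 3.7 and Corollary 3.8. ∎

## B Proof of the Lower Bound

The instance combines three mechanisms.

1. A binary tree forces the algorithm to discover about $\kappa^3/\epsilon$ hidden directions one at a time, while reusing a small number of coordinates.
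2. Some discoveries are locked until the algorithm solves a linear system whose right-hand side has only just been revealed.
3. The linear system is replaced often enough that solving it in advance for all right-hand sides gives no saving.

Symbols other than $p,\bar p,M,\kappa,\epsilon,f,g,h$ and $\mathcal N$ are local to this appendix. Constants in $O(\cdot)$ are absolute.

Let $C_1$ be the absolute constant fixed in (12) below, and let $c_1>0$ be sufficiently small given $C_1$. Put

$$\Lambda=\lceil\log_2(\kappa^3/\epsilon)\rceil+2,\qquad \eta=4\Lambda\sqrt\epsilon/\kappa,\qquad \lambda=C_1\Lambda^6\eta/\kappa .$$

Choose the following integers:

- $n$ is the largest integer with $2^n\le c_1/(\lambda\eta)$;
- $D$ is the largest power of two with $D\le c_1\bar p/\Lambda$;
- $a$ is the smallest integer with $\eta D4^a\ge10^5$, and $b=a+\log_2D$.

Then $\eta D\le4c_1$, $a\ge1$, and $\eta2^b\le2\sqrt{10^5\eta D}=O(\sqrt{c_1})$. Also $\eta\Lambda^6\to0$ as $\kappa/\sqrt\epsilon\to\infty$. So if the constant $C$ in Theorem 3.9 is large enough, then with $E=C_1(\Lambda^6+2^b)$,

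$$\eta E\le\tfrac12,\qquad \eta2^{a+b}\ge10^5,\qquad 2^n\ge\kappa2^b,\qquad n+2\le\Lambda,\qquad(2n+1)D\le p.\tag{8}$$

Moreover $\kappa\ge256$, and $D$ exceeds any prescribed constant multiple of $\log(M\kappa/\epsilon)$.

### B.1 Linear Systems with Many Right-Hand Sides

Call a space $\mathcal V$ of $\mathbb R^{D'}$-valued polynomials in $t$ *$m$-generated* if it is spanned by the constants and by $tw_1,\dots,tw_m$, where each $w_i$ lies in the span of the constants and $tw_1,\dots,tw_{i-1}$. This models $m$ adaptive matrix-vector products, with all right-hand sides given for free.

**Lemma B.1.**

*a) If $\mathcal V$ is $m$-generated, then $\mathcal V+t\mathcal V$ is $(m+D')$-generated.*

*b) There is a finitely supported probability measure $\nu$ on $[1/\kappa,4]$, with $\kappa/4\le\|1/t\|_{L^2(\nu)}\le\kappa$, that has the following property. Put $\omega=t^{-1}/\|t^{-1}\|_{L^2(\nu)}$. If $D'\le D$, $\mathcal V$ is $m$-generated, and $m+D'\le D'\sqrt\kappa/4$, then*

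$$\sum_{i=1}^{D'}\operatorname{dist}^2_{L^2(\nu)}(\omega e_i,\mathcal V)\ge D'/32 .$$

*Proof.* a) Let $\mathcal W=\operatorname{span}(w_i)\subseteq\mathcal V$. Since $\mathcal V=\mathbb R^{D'}+t\mathcal W$, the codimension of $\mathcal W$ in $\mathcal V$ is at most $D'$. Append a basis of a complement to the list of the $w_i$, padding with zeros if necessary.

b) Let $r=1-\kappa^{-1/2}$. Let $\nu_0$ be the law of $t=|1-r\zeta|^2$, where $\zeta$ is distributed on the unit circle according to the Poisson kernel at $r$.

For any polynomial $Q$, subharmonicity gives $\mathbb E\log|Q(\zeta)|\ge\log|Q(r)|$, with equality if $Q$ has no zero in the closed disc. Let $P$ have degree at most $N$ and $P(0)=1$. Taking $Q=(1-r\zeta)^2$, and then $Q=\zeta^NP\big((1-r\zeta)(1-r/\zeta)\big)$, gives

$$\int\log t\,d\nu_0=2\log(1-r^2),\qquad\int\log|P|\,d\nu_0\ge N\log r.\tag{9}$$

By Jensen's inequality, $\int t^{-2}d\nu_0\ge(1-r^2)^{-4}\ge\kappa^2/16$. The upper bound $\kappa^2$ holds because $t\ge1/\kappa$.

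Let $F(t)$ be a square matrix whose columns lie in $\mathcal V$. Write $X=[tw_1,\dots,tw_m]$. There are constant matrices $B_1,B_2,B_3$ and a strictly upper triangular matrix $U$ such that $X=t(B_1+XU)$ and $F=B_2+XB_3$. Since $\det(I-tU)=1$, the Schur complement formula gives

$$P(t):=\det(I-tF)=\det\begin{pmatrix}I_m-tU&tB_3\\ tB_1&I_{D'}-tB_2\end{pmatrix}.$$

Thus $P(0)=1$ and $\deg P\le m+D'$. Now apply the arithmetic-geometric mean inequality to the squared singular values, then Jensen's inequality, then (9):

$$\int\|F-I/t\|_F^2\,d\nu_0\ \ge\ D'\int|P|^{2/D'}t^{-2}\,d\nu_0\ \ge\ \frac{D'r^{\sqrt\kappa/2}}{(1-r^2)^4}\ \ge\ \frac{D'\kappa^2}{32}.$$

The left side depends only on the moments of $\nu_0$ of orders between $-2$ and $2D\sqrt\kappa$. By Carathéodory's theorem, some finitely supported probability measure $\nu$ on $[1/\kappa,4]$ has the same moments. Minimize over $F$ and divide by $\|1/t\|^2\le\kappa^2$. ∎

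### B.2 A Long Descent in Few Dimensions

Take a complete binary tree with leaves at level $0$ and root at level $n$. The children of $w$ are $w0$ (left) and $w1$ (right). The left sibling of a right node $w$ is $w^-$, and the root counts as a left node.

The vector $\xi$ has $2n+1$ blocks in $\mathbb R^D$, one for each level and side that occurs. All nodes with the same level and side *share* a block. We write $\xi_w$ for the block of node $w$. In sums over blocks, block $\xi_i$ has level $\ell_i$.

Give each node an independent uniform unit vector $u_w\in\mathbb R^D$. Call the draw *valid* if distinct nodes have inner product at most $1/2$. Write $\langle z\rangle=\sqrt{1+\|z\|^2}$. For $w$ at level $\ell$, set

$$z_w=\xi_w/2^\ell,\qquad q_w=\langle u_w,z_w\rangle-0.999\langle z_w\rangle .$$

For a valid draw, the closed sets $\{q_w\ge0\}$ of nodes sharing a block are pairwise disjoint.

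Fix smooth nondecreasing functions $\chi,S,\Gamma$, each with compactly supported derivative, such that:

- $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $0<\chi<1$ in between;
- $S=0$ on $(-\infty,0]$, and $S'\ge2000$ on $[1,2]$;
- $\Gamma'\ge2000$ on $[-3,1]$;
- $0\le S,\Gamma\le A$ for an absolute constant $A$.

Both $\chi$ and $1-\chi$ vanish to all orders at their zeros.

Let $\chi_w=\chi(q_w)$ and $W_\ell=(2\ell+1)A2^\ell$. For $w$ at level $\ell$, define

$$R_w=2^\ell S(q_w)+\chi_wW_\ell+(1-\chi_w)I_w,$$

where

$$I_w=\begin{cases}R_{w0}+\chi_{w0}\big(R_{w1}+\chi_{w1}2^\ell\Gamma(q_w)\big),&\ell>0,\\ o_w\Gamma(q_w),&\ell=0.\end{cases}$$

The factor $o_w\in[0,1]$ is a lock, defined in Appendix B.3. By induction on the level, $0\le I_w\le W_\ell$ and $0\le R_w\le W_\ell+A2^\ell$.

To expand the recursion, put $\pi_{\rm root}=1$, $\pi_{w0}=\pi_w(1-\chi_w)$ and $\pi_{w1}=\pi_{w0}\chi_{w0}$. Define the *gate* of $w$ by

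$$G_w=\pi_w(1-\chi_w)\chi_{w0}\chi_{w1}\quad\text{(internal node)},\qquad G_w=\pi_w(1-\chi_w)o_w\quad\text{(leaf)}.$$

Then

$$R_{\rm root}=\sum_{\ell=0}^n\ \sum_{w\text{ at level }\ell}\Big[\pi_w\big(2^\ell S(q_w)+W_\ell\chi_w\big)+2^\ell G_w\Gamma(q_w)\Big].\tag{10}$$

Let $\mathsf c_\ell(z)=\sqrt{4^\ell+\|z\|^2}$. With all locks set to one, define

$$\Psi(\xi)=R_{\rm root}-\sum_i\mathsf c_{\ell_i}(\xi_i).$$

**Lemma B.2.** *If $q_{\rm root}\le1$, then $\|\nabla\Psi(\xi)\|\ge1/2$.*

*Proof.* Walk down from the root. At a node with $q\le1$, stop if it is a leaf or if both children have $q\ge2$. Call this case A. Otherwise move to the leftmost child with $q<2$. If that child has $q>1$, stop there; this is case B.

Let $w$ be the final node, at level $\ell$, and vary only its block. Every strict ancestor of $w$ has $\chi=0$. The left sibling of every right node on the path has $\chi=1$. These values depend on other blocks. Hence

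$$R_{\rm root}=\text{const}+R_w+K_w\chi_w,$$

where $K_w\ge0$ does not depend on the varied block.

This is a function of $q_w$ alone. Write its derivative as $2^\ell\tau$. Since $I_w\le W_\ell$, we have $\tau\ge S'(q_w)\ge0$. In case A we also have $\tau\ge\Gamma'(q_w)$. With $z=z_w$, the gradient of $\Psi$ in this block is

$$\tau\big(u_w-0.999\,z/\langle z\rangle\big)-z/\langle z\rangle .$$

In case B, and in case A with $q_w\ge-3$, we have $\tau\ge2000$. The component along $u_w$ is then at least $1$.

Otherwise $q_w<-3$. Since $q_w\ge-2\|z\|-1$, this forces $\|z\|>1$. The inner product of the gradient with $z$ is

$$\tau\big(q_w+0.999/\langle z\rangle\big)-\|z\|^2/\langle z\rangle\le-\|z\|^2/\langle z\rangle .$$

So the gradient has norm at least $\|z\|/\langle z\rangle\ge1/2$. ∎

### B.3 The Bilevel Instance

**Locks.** An *epoch* is a right node $e$ at level $b$. Its *keys* are the $D/2$ left nodes at level $a$ below it. All keys share one block, which we call $\xi_\star$.

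Each epoch has a variable $\theta_e\in L^2(\nu;\mathbb R^D)$, a finite-dimensional Euclidean space. If $v$ is a key of $e$ and $w$ is a leaf below the right sibling of $v$, set

$$o_w=\chi\big(1+\langle\omega u_v,\theta_e\rangle-0.998\langle\theta_e\rangle\big).$$

All other leaves have $o_w=1$. The right-hand side for epoch $e$ is

$$\psi_e(\xi)=4^b\,\chi(1+q_{e^-})\,\frac{\xi_\star/2^b}{\langle\xi_\star/2^b\rangle}\in\mathbb R^D .$$

**Splitting by scale.** Let $\phi_\ell(\xi,\theta)$ be the level-$\ell$ part of (10), including the locks, plus $\sum_{i:\ell_i\le\ell}(\mathsf c_{\ell+1}-\mathsf c_\ell)(\xi_i)$. When all locks equal one, the sum telescopes:

$$\sum_\ell\phi_\ell=\Psi+\sum_i\mathsf c_{n+1}(\xi_i).$$

For a valid draw and $0\le j\le3$, we claim that

$$\|\nabla^j\phi_\ell\|=O\big(\Lambda^52^{\ell(1-j)}\big),\qquad\|\nabla^j\psi_e\|=O\big(2^{b(2-j)}\big).\tag{11}$$

Near any point, at most one node per block has $\chi_w\not\equiv0$. Apart from the leftmost node of each level, a node is determined by its level and by the lowest right node $v$ on its path from the root. Its weight $\pi_w$ contains the factor $\chi_{v^-}$. So only $O(\Lambda)$ nodes per level contribute locally.

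Each contribution has a coefficient $O(\Lambda2^\ell)$ and $O(\Lambda)$ factors with values in $[0,1]$. The $j$-th derivative of each factor is $O(2^{-j\ell})$. The product rule gives the first bound for these terms.

The differences $\mathsf c_{\ell+1}-\mathsf c_\ell$ and the maps $\psi_e$ are rescalings of bounded functions with dimension-free derivative bounds. This completes (11). By disjointness, at most one $\psi_e$ is nonzero near any point.

**The two objectives.** Define $\mathrm{cl}_\ell(z)=\big(1-\chi(\|z\|^2/4^\ell)\big)z$. It is the identity for $\|z\|\le2^\ell$, and its $j$-th derivative is $O(2^{\ell(1-j)})$. Add scalar variables $\zeta_0,\dots,\zeta_n$, write $Y=(\xi,\zeta,\theta)$, and set

$$\mathcal P(Y)=\sum_\ell\mathrm{cl}_\ell(\zeta_\ell)\,\phi_\ell(\xi,\theta)+\sum_e\Big\langle\mathrm{cl}_b\Big(\int\theta_e\,d\nu\Big),\psi_e(\xi)\Big\rangle .$$

By (11), the $j$-th derivative of the level-$\ell$ term is $O(\Lambda^52^{\ell(2-j)})$. That of the second sum is $O(2^{b(3-j)})$. We fix $C_1$ so that

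$$\begin{gathered}\|\nabla\mathcal P\|\le E2^n,\qquad\|\nabla^2\mathcal P\|\le E,\qquad\|\nabla^3\mathcal P\|\le C_1\Lambda^6,\\ |\partial_{\zeta_\ell}\mathcal P|\le E2^\ell,\qquad\|\nabla_\theta\mathcal P\|\le E2^b,\qquad\|\mathrm{cl}_0(\zeta_0)\nabla_\theta\phi_0\|\le E .\end{gathered}\tag{12}$$

Let $y=\lambda Y$, and let $X$ consist of the first $(2n+1)D$ coordinates of $x/\lambda$. Every client receives

$$g(x,y)=\lambda^2\Big[\frac{\|\xi\|^2+\|\zeta\|^2}{2\kappa}+\frac12\sum_e\int t\,\|\theta_e(t)\|^2d\nu-\langle X,\xi\rangle-\frac\eta\kappa\mathcal P(Y)\Big],$$

$$f(y)=\frac\lambda\Lambda\Big[\eta\sum_i\mathsf c_{n+1}(\xi_i)-\sum_\ell\zeta_\ell\Big].$$

**Lemma B.3.** *For a valid draw, this instance has the constants listed in Theorem 3.9, with $x_0=0$ and $y_0=0$. Moreover, $\|\nabla h(x)\|\ge\frac43\sqrt\epsilon$ whenever $q_{\rm root}\le0$ at the point $\xi=\kappa X$.*

*Proof.* **Regularity.** The quadratic form in $Y$ has spectrum in $[1/\kappa,4]$. By (8) and (12), the term containing $\mathcal P$ changes the Hessian by at most $1/(2\kappa)$. So $g$ is $6$-smooth and $1/(2\kappa)$-strongly convex in $y$. Also $\|\nabla^3g\|\le\eta C_1\Lambda^6/(\kappa\lambda)=1$. For the upper level,

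$$\|\nabla f\|\le\frac{\sqrt\Lambda+\eta\sqrt{2\Lambda}}\Lambda\le1,\qquad\|\nabla^2f\|\le\frac{\eta}{\lambda\Lambda2^{n+1}}\le\frac\kappa{2^n}\le1 .$$

**The lower solution.** At the minimizer, stationarity together with (8) and (12) gives

$$\|\xi-\kappa X\|\le2^{n-1},\qquad|\zeta_\ell|\le2^{\ell-1},\qquad\|\theta\|\le2^{b-1}.\tag{13}$$

So all cutoffs are inactive there. Stationarity then gives

$$\zeta_\ell=\eta\phi_\ell,\qquad\Big\|\theta_e-\frac{\eta}{\kappa t}\psi_e\Big\|\le1 .$$

**The locks are open at the solution.** Suppose a leaf $w$, locked by key $v$ of epoch $e$, has $\pi_w>0$. Then $q_{e^-}>1$ and $q_v>1$. In particular $\|\xi_\star\|\ge2^a$. Hence

$$\|\psi_e\|\ge2^{a+b}/2,\qquad\langle u_v,\psi_e\rangle\ge0.999\|\psi_e\| .$$

The function $\eta\psi_e/(\kappa t)$ therefore has norm $r\ge\eta2^{a+b}/8>10^4$. It follows that

$$\langle\omega u_v,\theta_e\rangle-0.998\langle\theta_e\rangle\ge0.999r-1-0.998(r+2)>1 .$$

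So $o_w=1$ whenever it has a nonzero coefficient. Writing $\xi^*(X)$ for the $\xi$-part of the minimizer, we obtain

$$h(x)=-\frac{\lambda\eta}\Lambda\,\Psi(\xi^*(X)).$$

**Initial gap.** By (13), $\|\xi^*(0)\|\le2^{n-1}$. The bounds on $R_{\rm root}$ give $\sup\Psi-\Psi(\xi^*(0))\le(2A+1)\Lambda2^n$. Hence $\Delta\le(2A+1)c_1\le1$. Equation (13) also gives $\|y_{x_0}\|=O(\lambda2^n)=O(1/\eta)$.

**Gradient.** Let $\mathbf H=\nabla_{yy}g$ at the minimizer. The Jacobian of $\xi^*$ is the symmetric matrix $(\mathbf H^{-1})_{\xi\xi}$, and

$$(\mathbf H^{-1})_{\xi\xi}\succeq(\mathbf H_{\xi\xi})^{-1}\succeq\tfrac{2\kappa}3I .$$

The function $q_{\rm root}$ is $2^{1-n}$-Lipschitz in $\xi$. So the hypothesis and (13) imply $q_{\rm root}(\xi^*)\le1$. Lemma B.2 gives

$$\|\nabla h(x)\|\ge\frac\eta\Lambda\cdot\frac{2\kappa}3\cdot\frac12=\frac43\sqrt\epsilon .\qquad∎$$

### B.4 Proof of Theorem 3.9

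We first treat a span algorithm that takes

$$N<\max\big\{2^n,\ 2^{n-a}\sqrt\kappa/64\big\}\tag{14}$$

steps.

**A virtual run.** We run the algorithm against a modified oracle, which *releases* nodes over time. At each step, for every node $w$ not released at an earlier step, it replaces $\chi(q_w)$, $\chi(1+q_w)$ and $S(q_w)$ by zero. A node is released at the first step at which its modified gate $G_w$ is positive at some client's query.

A gate that vanishes at a query vanishes there to all orders. A lock with key $v$ is always multiplied by $\chi_v$. So the replies depend only on the directions of nodes released so far. We may therefore sample $u_w$ at the moment of its release, after the queries of that step have been chosen.

If $G_w>0$, then both children of $w$ were released earlier. So was the left sibling of every right node on the path to $w$. By induction, nodes are released in post-order, at most one per step. In particular, releasing the root takes at least $2^n$ steps.

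**The cost of one key.** Fix an epoch $e$ and a client. Up to and including the step that releases $e^-$, the modified function depends on $\theta_e$ only through its quadratic term. So all $\theta_e$-components of the client's queries and replies are zero until then.

Consider a later query with component $\theta_e$ and direction component $\theta'_e$. Differentiating $g$ shows that the $\theta_e$-components of the replies lie in the span of

- the constant functions,
- the four functions $\theta_e$, $\theta_e'$, $t\theta_e$ and $t\theta_e'$, and
- $\omega u_v$, for those keys $v$ of $e$ that lock a leaf whose gate is positive at the query.

Suppose key $v$ is released at step $s$, at most $D\sqrt\kappa/32$ steps after $e^-$. Let $\Pi$ project $\mathbb R^D$ onto the orthogonal complement of the directions of the earlier keys of $e$. Its rank is $D'\ge D/2$.

Apply $\Pi$ pointwise to the $\theta_e$-components of the client's replies before step $s$. This removes the third kind of vector. So the results lie in an $m$-generated space $\mathcal V$, with

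$$m\le2\cdot D\sqrt\kappa/32\le D'\sqrt\kappa/8 .$$

Put $j=\lfloor\sqrt\kappa/8\rfloor-1$ and $\mathcal V^+=\mathcal V+t\mathcal V+\dots+t^j\mathcal V$. By Lemma B.1a, $\mathcal V^+$ is $(m+jD')$-generated, so Lemma B.1b applies to it. Both $\Pi$ and $\mathcal V^+$ are determined before $u_v$ is sampled. Therefore

$$\mathbb E_{u_v}\operatorname{dist}^2(\omega\Pi u_v,\mathcal V^+)\ge\frac{D'}{32D}\ge\frac1{64}.$$

This distance is a $1$-Lipschitz function of $u_v$. By concentration on the sphere, such a function has variance $O(1/D)$ and deviates from its mean by $r$ with probability at most $2e^{-\Omega(Dr^2)}$. Hence, except with probability $2e^{-\Omega(D)}$,

$$\operatorname{dist}(\omega\Pi u_v,\mathcal V^+)>1/10.\tag{15}$$

The node after $v$ in post-order is a leaf locked by $v$. Until that leaf is released, no reply contains $\omega u_v$ or the vector of a later key. So at each step up to $s+j$, if the leaf was not released earlier, the client's query satisfies $\Pi\theta_e\in\mathcal V^+$.

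A positive lock requires $\langle\omega u_v,\theta_e\rangle>0.998\|\theta_e\|$. Some multiple of $\theta_e$ would then be within $\sqrt{1-0.998^2}<1/10$ of $\omega u_v$. Applying $\Pi$ would contradict (15). So if (15) holds for every client, the next release comes at least $j+1\ge\sqrt\kappa/16$ steps after that of $v$.

**Summing over epochs.** Assume that (15) holds for all clients and all keys to which it applies. Then at least $D\sqrt\kappa/32$ steps separate the releases of $e^-$ and $e$. Otherwise the argument above would apply to all $D/2$ keys of $e$, and their delays would already add up to that number.

There are $2^{n-b-1}$ epochs, and their time intervals do not overlap. Releasing the root thus takes at least

$$2^{n-b-1}\cdot D\sqrt\kappa/32=2^{n-a}\sqrt\kappa/64$$

steps. By (14), the root is not released.

**Returning to the real run.** The real and virtual runs agree unless some query has $q_w>0$ for a node not released at an earlier step. For a point independent of $u_w$, this has probability at most $e^{-D/4}$, by the spherical cap bound. The same bound applies to $q_{\rm root}$ at the point $\kappa X$ given by the output, when the root is unreleased.

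A union bound over these events, the failures of (15), and invalid draws gives a total probability of at most

$$2^{n+1}(MN+1)e^{-D/4}+2^{n+2}Me^{-\Omega(D)}+4^{n+1}e^{-D/8}\le\tfrac14 .$$

Outside these events, Lemma B.3 gives $\|\nabla h(\hat x)\|\ge\frac43\sqrt\epsilon$. By averaging, one fixed valid draw has this property with probability at least $3/4$ over the algorithm's randomness.

Finally,

$$2^n=\Theta\Big(\frac{\kappa^3}{\Lambda^8\epsilon}\Big),\qquad2^{-a}\sqrt\kappa=\Theta\big(\sqrt{\kappa\eta D}\big)=\Theta\big(\bar p^{1/2}\epsilon^{1/4}\big).$$

So the right side of (14) is $\Theta(\mathcal N/\Lambda^8)$, as claimed.

**Deterministic algorithms.** We use a resisting rotation [16, 17]. Let $d_0$ be the dimension of $y$ above. Give each client its own isometry $U:\mathbb R^{d_0}\to\mathbb R^{d_0+2N}$ and the objectives

$$f(U^\top y),\qquad g(x,U^\top y)+\tfrac12\|y-UU^\top y\|^2 .$$

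This changes neither the constants nor $h$.

We build $U$ while simulating the deterministic algorithm. At each moment, $U$ is defined only on the span $\mathcal S$ of the client's replies from the original instance. Given query vectors $y$ and $y'$, call the original oracle at $(U|_{\mathcal S})^\top y$ and $(U|_{\mathcal S})^\top y'$. Both vectors lie in $\mathcal S$.

Then extend $U$ to the enlarged span. Send the new orthonormal directions to vectors orthogonal to the current range and to all query vectors so far. Complete $U$ in the same way after the last step. The target dimension leaves enough room for these choices.

By construction, $U^\top y$ and $U^\top y'$ equal the vectors used in the simulation. So the simulated replies are exactly those of the rotated instance. The simulation is a deterministic span algorithm for the original instance, and the bound already proved applies to it. ∎
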